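# The price of pointwise double robustness in causal isotonic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal isotonic regression is consistent for a monotone dose-response curve if, at each value of the exposure and covariates, one of two working models is correct. When a working model is wrong, the scale of its Chernoff limit contains terms caused by the misspecification. We ask whether these terms can be removed. We assume a bounded outcome, atomless covariates, a positive slope at the dose of interest, and densities that are bounded above and below and continuously differentiable in the exposure. The working fits are fixed or approach their limits faster than $n^{-1/3}$. We show that no estimator that keeps the $n^{-1/3}$ rate uniformly under this pointwise form of double robustness has a better tail exponent, or a Chernoff limit of smaller scale, at even one law. We then let the correct model vary only across $k$ covariate strata of probability $O(1/k)$. The same bound holds if $k$ is at least of order $n^2$. If $k=o(n^2)$ and the propensity model is correct exactly on a union of strata, the optimal scale is an explicit constant free of misspecification terms, attained by an estimator built for the given law. We also obtain exact bounds for honest confidence intervals. When the propensity model is wrong by a fixed margin at every covariate value and $n\ll k\le n^2$, their optimal length is of order $k^{1/6}n^{-2/3}$.

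## 1 Introduction

### 1.1 Motivation and literature review

Estimators of a causal dose-response curve usually rely on working models for an outcome regression and a propensity. Kennedy et al. (2017) combined the two into a doubly-robust pseudo-outcome. For a monotone curve, Westling, Gilbert and Carone (2020), henceforth WGC, proposed the isotonic regression of this pseudo-outcome on the exposure, and derived its $n^{-1/3}$ rate and Chernoff limit.

Their theory has an unusual feature. Their condition (A3) asks only that one of the two models be correct at each point of the exposure-covariate space, and the correct one may change from point to point. We call this *pointwise double robustness*. The same condition underlies the likelihood ratio intervals of Doss (2025).

The scale of the limit can be very large when a working model is wrong, and this looks like a defect that could be repaired. An analyst who has rejected the propensity model might trust the outcome model alone. For discrete exposures, several estimators reduce the variance caused by a wrong outcome model (Rubin and van der Laan, 2008; Cao, Tsiatis and Davidian, 2009; Tan, 2010). Others protect against the failure of both models by consulting further ones (Han and Wang, 2013).

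Existing lower bounds do not say whether such repairs are compatible with (A3). Without confounding, local optimality up to constant factors is known for isotonic regression (Cator, 2011) and for confidence intervals under monotonicity (Cai, Low and Xia, 2013). Structure-agnostic bounds give worst-case rates over neighborhoods of the working fits (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Such bounds leave room for improvement at particular laws. Indeed, Liu, Mukherjee and Robins (2026) found functionals whose minimax first-order estimators are asymptotically inadmissible. To our knowledge, the optimality of the scale found by WGC has not been determined.

### 1.2 Parameter of interest and statistical model

We observe $n$ independent copies of $O=(Y,A,W)$. The exposure $A\in[0,1]$ has distribution $F_0$, with continuous positive density $f_0$. The covariate $W$ has an atomless distribution $Q_0$. We hold both marginals fixed, which only strengthens our lower bounds. Let $\nu$ be a non-degenerate probability measure on a bounded set of outcome values.

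We call a bounded function $q(y,u,w)$ *regular* if $\partial_uq$ exists, is bounded, and is continuous in $u$ uniformly in $(y,w)$. Let $\mathscr K_L$ consist of the regular functions satisfying
$$L^{-1}\le q\le L,\qquad |\partial_uq|\le L,\qquad \iint q\,d\nu\,dF_0=1\ \text{ for all }w.$$
For such $q$, put $g_q:=\int q\,d\nu$ and $\mu_q:=\int yq\,d\nu/g_q$.

Let $\mathscr P_L$ be the set of laws $P$ with a density $p\in\mathscr K_L$ relative to $\nu\times F_0\times Q_0$ such that $\int g_p(u,w)Q_0(dw)=1$ for all $u$. Then $\mu_P:=\mu_p$ is the outcome regression, and $g_P:=g_p$ is the conditional density of $A$ given $W$ divided by $f_0$. The parameter of interest is
$$\theta_P(a):=\int\mu_P(a,w)\,Q_0(dw)$$
at a fixed $a\in(0,1)$. Under the usual identification conditions, it is the mean outcome had everyone received dose $a$. The subscript $0$ refers to the law $P_0$ at which we assess performance, and $\sigma_0^2(u,w)$ is the conditional variance of $Y$ under $P_0$.

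The *working pair* is $(\mu_\infty,g_\infty):=(\mu_{p_\infty},g_{p_\infty})$ for a fixed $p_\infty\in\mathscr K_{L_0}$. We consider two kinds of model.

- $\mathscr M_{L,\infty}$ consists of the $P\in\mathscr P_L$ such that $\theta_P$ is non-decreasing and, at every $(u,w)$, either $\mu_P=\mu_\infty$ or $g_P=g_\infty$.
- Given a partition of the covariate space into strata $\mathscr B_1,\dots,\mathscr B_k$ with probabilities $0<\omega_j\le2/k$, $\mathscr M_{L,k}$ consists of the $P\in\mathscr M_{L,\infty}$ such that, for each $j$, one of these two equalities holds throughout $[0,1]\times\mathscr B_j$.

Thus $k=1$ is classical double robustness and $k=\infty$ is condition (A3). The partition and $k=k_n$ may depend on $n$. With nuisance estimators equal to the working pair, every law in $\mathscr M_{L,\infty}$ satisfies conditions (A1)–(A5) of WGC.

### 1.3 Contribution and organization of the article

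Within this model, and under the conditions stated in Section 3, we:

1. show that any uniformly consistent estimator under (A3) has the same asymptotic bias as causal isotonic regression at nearby laws where both models fail, provided that the limiting curve is monotone;
2. prove that, among estimators with a uniform $n^{-1/3}$ rate under (A3), causal isotonic regression has the best possible tail exponent at every law with positive slope, however wrong a working model is;
3. locate at $k\asymp n^2$ the transition below which the misspecification terms can be removed at a given law, and find the exact optimal scale below it;
4. derive exact bounds for honest confidence intervals on both sides of the transition, and their optimal rate when the propensity model is uniformly wrong and $n\ll k\le n^2$.

Several of our tools are borrowed. Randomizing over a fine partition of the covariate space goes back at least to Robins and Ritov (1997), and it drives the structure-agnostic bounds cited above. The passages from two-point comparisons to tail exponents and to expected lengths are due to Bahadur (1960) and Pratt (1961). The one-sided intervals of Section 4 are of the kind studied by Armstrong and Kolesár (2018), and our use of pairs within a stratum is related to the coincidence test of Paninski (2008).

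The main new step is a mixture of laws that satisfy (A3) exactly and share a prescribed monotone curve. It imitates an arbitrary small perturbation of $P_0$ with no loss in the constant.

Section 2 defines the estimators to be compared. Section 3 treats point estimation and Section 4 confidence intervals. Section 5 gives two examples and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Proposed approach

### 2.1 Review of causal isotonic regression

With $\theta_\infty(u):=\int\mu_\infty(u,w)Q_0(dw)$, define the pseudo-outcome
$$\xi(y,u,w):=\frac{y-\mu_\infty(u,w)}{g_\infty(u,w)}+\theta_\infty(u).$$
For $P\in\mathscr P_L$, its regression on the exposure is
$$\theta_P^\dagger(u):=E_P(\xi\mid A=u)=\theta_P(u)+\int(\mu_P-\mu_\infty)\Big(\frac{g_P}{g_\infty}-1\Big)(u,w)\,Q_0(dw).\tag{1}$$
In particular, $\theta_P^\dagger=\theta_P$ on $\mathscr M_{L,\infty}$.

The estimator $\theta_n$ of WGC is the isotonic regression of the pseudo-outcomes on the exposures, with $\mu_\infty,g_\infty,Q_0$ replaced by estimators $\mu_n,g_n$ and the empirical distribution $Q_n$. The value of an isotonic fit at $a$ is its value at the largest $A_i\le a$. WGC showed that $n^{1/3}[\theta_n(a)-\theta_0(a)]$ converges in law to $[4\tau_0(a)]^{1/3}\mathbb W$, where $\mathbb W$ has Chernoff's distribution and
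$$\tau_0(a):=\frac{\theta_0'(a)\kappa_0(a)}{f_0(a)},\qquad\kappa_0(u):=\mathrm{Var}_0(\xi\mid A=u).$$

Let $\mathscr G:=\{w:g_0(\cdot,w)=g_\infty(\cdot,w)\}$ be the set on which the working propensity is correct. Then
$$\kappa_0(a)=\underbrace{\int_{\mathscr G}\frac{\sigma_0^2}{g_0}(a,w)\,Q_0(dw)}_{=:\ \kappa_*(a)}+\int_{\mathscr G^c}\frac{\sigma_0^2g_0}{g_\infty^2}(a,w)\,Q_0(dw)+\mathrm{Var}_0\Big(\frac{\mu_0-\mu_\infty}{g_\infty}\,\Big|\,A=a\Big).\tag{2}$$
The last two terms are the misspecification terms. We set $\tau_*(a):=\theta_0'(a)\kappa_*(a)/f_0(a)$.

We use two published facts.

**(F1)** Suppose that $Z$ is bounded, $m(u)=E(Z\mid A=u)$ is non-decreasing and continuously differentiable with $m'(a)>0$, and $\mathrm{Var}(Z\mid A=u)$ is positive and continuous. Then the isotonic regression $\hat m$ of $Z$ on $A$ satisfies
$$n^{1/3}[\hat m(a)-m(a)]\overset d\to\big[4m'(a)\mathrm{Var}(Z\mid A=a)/f_0(a)\big]^{1/3}\mathbb W$$
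(Brunk, 1970; WGC, Section 2.1).

**(F2)** As $x\to\infty$, $\log\Pr(\mathbb W\ge x)\sim-2x^3/3$ (Groeneboom, 1989).

### 2.2 Definition of competing estimators

A competitor may be any function of the data. It may depend on $F_0$, $Q_0$, the working pair, the strata, and even $P_0$. We ask only that it keep the rate of $\theta_n$ throughout the model. Let
$$E_n:=\{\|\mu_n-\mu_\infty\|_\infty+\|g_n-g_\infty\|_\infty\le n^{-1/3}\}.$$
We call $T_n$ *robust* if, for every $L$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathscr M_{L,k_n}}P\big(n^{1/3}|T_n-\theta_P(a)|>M,\ E_n\big)=0.$$
If the nuisance estimators equal the working pair, then $E_n$ always occurs. Otherwise, nothing is required of $T_n$ unless the fitted models are close to that pair.

## 3 Theoretical properties

### 3.1 Impossibility of bias correction

The first result holds at every sample size.

**Theorem 1 (Rigidity).** *Let $P_0\in\mathscr M_{L_0,\infty}$. There is an $\varepsilon_0>0$, and for every $L$ an $L'$, with the following property. If $P\in\mathscr P_L$, $\|p-p_0\|_\infty\le\varepsilon_0$ and $\theta_P^\dagger$ is non-decreasing, then for every $n$ and every event $\Omega$ determined by $O_1,\dots,O_n$,*
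$$P(\Omega)\le\sup\big\{P'(\Omega):P'\in\mathscr M_{L',\infty},\ \theta_{P'}=\theta_P^\dagger\big\}.$$

Both working models may be wrong everywhere under $P$. Taking $\Omega=\{|T_n-\theta_P^\dagger(a)|>\varepsilon\}$ shows that an estimator that is uniformly consistent on each $\mathscr M_{L,\infty}$ converges under $P$ to $\theta_P^\dagger(a)$. Its asymptotic bias is therefore exactly the integral in (1). This remains true if the estimator is also given a third model that is correct for $P$.

The reason is geometric. The quantities $g_P-g_\infty$ and $g_P(\mu_P-\mu_\infty)$ are affine in the density, and (A3) confines this pair to the two coordinate axes of the plane. If the axis changes rapidly with $w$, the data reveal only local averages, and these need not lie on either axis.

### 3.2 Optimality of the limit distribution

We will refer to the following conditions.

**(C1)** $P_0\in\mathscr M_{L_0,k_n}$ for all $n$, $\theta_0'(a)>0$, and $\|\mu_n-\mu_\infty\|_\infty+\|g_n-g_\infty\|_\infty=o_{P_0}(n^{-1/3})$.

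**(C2)** $\liminf_nk_n/n^2>0$, where $k_n=\infty$ is allowed.

**(C3)** $k_n/n^2\to0$, and $\mathscr G$ is a union of strata, possibly empty, for every $n$.

The last part of (C1) concerns convergence of the fits to their own limits. It covers fixed working functions and typical parametric fits, whether or not the models are correct.

**Theorem 2 (Optimality of causal isotonic regression).** *If (C1) and (C2) hold, then every robust estimator satisfies, for either sign,*
$$\liminf_{x\to\infty}\frac1{x^3}\log\liminf_{n\to\infty}P_0\big(\pm n^{1/3}[T_n-\theta_0(a)]\ge x\big)\ge-\frac1{6\tau}\tag{3}$$
*with $\tau=\tau_0(a)$. In particular, if $n^{1/3}[T_n-\theta_0(a)]\overset d\to(4\tau')^{1/3}\mathbb W$ under $P_0$ for some $\tau'\ge0$, then $\tau'\ge\tau_0(a)$. The estimator $\theta_n(a)$ is robust and attains equality in (3).*

The bound holds at each individual law, with no exceptional set, and it includes both misspecification terms in (2). It applies even when the data reject a working model with probability tending to one.

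The optimality concerns the tail exponent. It does not exclude a limit law of another shape with smaller variance, such as that obtained by sample splitting (Banerjee, Durot and Sen, 2019).

### 3.3 Improvement with fewer strata

The next result shows that the order $n^2$ in (C2) is sharp.

**Theorem 3 (Optimal scale below the transition).** *If (C1) and (C3) hold, then there is a robust estimator, constructed using $(\mu_0,g_0)$, such that under $P_0$*
$$n^{1/3}[T_n-\theta_0(a)]\overset d\to[4\tau_*(a)]^{1/3}\mathbb W.$$
*If $\tau_*(a)>0$, then every robust estimator satisfies (3) with $\tau=\tau_*(a)$.*

The difference $\tau_0(a)-\tau_*(a)$ is thus the exact price of protection against $n^2$ or more strata. Below the transition, strata with a wrong propensity contribute nothing to the optimal scale. A wrong outcome regression also costs nothing.

The estimator treats $(\mu_0,g_0)$ as a guess, and it remains robust when the guess is false. It uses pairs of observations from the same stratum to check that few strata have switched from one correct model to the other. If this check and two local checks succeed, it performs isotonic regression of
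$$\xi^*(y,u,w):=I_{\mathscr G}(w)\frac{y-\mu_0(u,w)}{g_0(u,w)}+\theta_0(u).$$
The expected number of such pairs is of order $n^2/k$, which explains the location of the transition. Theorem 2 shows that the same guess cannot improve the tail exponent above it.

## 4 Construction of confidence intervals

### 4.1 Exact bounds

Fix $\alpha\in(0,1)$ and write $z:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. We call a sequence of intervals $C_n$ *honest* if, for every $L$,
$$\limsup_{n\to\infty}\sup_{P\in\mathscr M_{L,k_n}}P\big(\theta_P(a)\notin C_n,\ E_n\big)\le\alpha.$$

**Theorem 4 (Coverage of false values).** *Assume (C1). Let $\tau=\tau_0(a)$ if (C2) holds, or let $\tau=\tau_*(a)$ if (C3) holds and $\tau_*(a)>0$. In either case, every honest $C_n$ satisfies, for all $t\ne0$,*
$$\liminf_{n\to\infty}P_0\big(\theta_0(a)+tn^{-1/3}\in C_n\big)\ge\Phi\Big(z-\sqrt{|t|^3/(3\tau)}\Big).\tag{4}$$
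*For each $t\ne0$, equality is attained by an honest one-sided interval that depends on $t$ and $P_0$.*

Integrating (4) over $t$ and using Fatou's lemma gives
$$\liminf_{n\to\infty}n^{1/3}E_0|C_n|\ge2(3\tau)^{1/3}E\big[(z-N)_+^{2/3}\big],$$
where $N$ is standard normal. For $\alpha=0.05$, the right side is numerically about $3.85\,\tau^{1/3}$.

The Wald interval of WGC has rescaled length about $3.17\,\tau_0(a)^{1/3}$. Uniform validity under (A3) therefore requires intervals longer than theirs, which are calibrated at each fixed law.

### 4.2 Rates when the propensity model is uniformly wrong

If $\mathscr G$ is empty, then $\tau_*(a)=0$ and the rate itself improves below the transition.

**Theorem 5 (Intermediate rates).** *Assume (C1), $k=k_n\le n^2$, and*
$$\inf_w\int(g_0-g_\infty)^2(u,w)\,F_0(du)>0.$$

*(a) For every $L$, there are intervals, constructed using $g_0$, with coverage at least $1-\alpha$ throughout $\mathscr M_{L,k}$ and*
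$$E_0|C_n|=O\big(\max(k,n)^{1/6}n^{-2/3}\big).$$

*(b) If $k/n\to\infty$ and $L$ is a sufficiently large constant, then all intervals with uniform asymptotic coverage at least $1-\alpha$ over $\mathscr M_{L,k}$ satisfy*
$$\liminf_{n\to\infty}k^{-1/6}n^{2/3}E_0|C_n|>0.$$

As $k$ increases from $n$ to $n^2$, the order $k^{1/6}n^{-2/3}$ moves from the parametric rate $n^{-1/2}$ to the rate $n^{-1/3}$ of causal isotonic regression.

## 5 Numerical examples

Let $Y$ be binary, let $A$ be uniform on $[0,1]$ and independent of $W$, and let $W$ be uniform on $[-1,1]$. Write $s(w)=1$ for $w\ge0$ and $s(w)=-1$ otherwise, and take $a=1/2$. There is no confounding, and unadjusted isotonic regression has variance constant $1/4$ in both examples.

First take $\mu_0=\mu_\infty=(1+2u)/4$ and $g_\infty=1+0.9\,s(w)\cos(2\pi u)$. Then
$$\kappa_0(a)=\tfrac18\big(0.1^{-2}+1.9^{-2}\big)\approx12.5,\qquad\kappa_*(a)=0.$$
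Measured by its tail exponent, every robust estimator under (A3) needs at least 50 times as many observations as unadjusted isotonic regression. Under classical double robustness, Theorem 5 gives intervals of length $O(n^{-1/2})$ at the same law.

Next take $g_\infty=g_0=1$, $\mu_\infty=1/2$ and $\mu_0=1/2+0.45\,s(w)+0.05(u-1/2)$. Then $\kappa_0(a)=0.25$ and $\kappa_*(a)=0.0475$. Adjusting for the omitted covariate is worth a factor of about 5.3 in sample size under classical double robustness. Under (A3) for this working pair, it cannot improve the tail exponent at all.

## 6 Concluding remarks

Pointwise double robustness follows from the product form of (1) with no additional work, so it may appear to be free. Our results give its cost. They also show that causal isotonic regression pays no more than this cost in its tail exponent.

The lower bounds require validity to hold uniformly over classes with no smoothness in $w$. Theorems 3 and 5 quantify how much irregularity in $w$ is needed.

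The procedures below the transition use the known marginals and are built for a specified law. This suffices to show that the bounds are sharp. We have not shown that a single data-driven procedure attains them at all laws, and this would be a natural next step. It would also be of interest to treat unbounded outcomes and fits that approach their limits more slowly than $n^{-1/3}$.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 229–252.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47, 720–757.

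Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96, 723–734.

Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* 17, 714–735.

Doss, C. R. (2025). Doubly robust pointwise confidence intervals for a monotonic continuous treatment effect curve. arXiv:2508.08415.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 79–109.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100, 417–430.

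Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79, 1229–1245.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 4750–4755.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

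Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *Int. J. Biostat.* 4, Article 5.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika* 97, 661–682.

Westling, T., Gilbert, P. and Carone, M. (2020). Causal isotonic regression. *J. R. Stat. Soc. B* 82, 719–747. arXiv:1810.03269.

## Supplementary material: technical results

The constant $C$ depends only on $L_0$, $\nu$, $F_0$, $P_0$ and the working pair. Subscripts indicate any further dependence. We write $r:=p_\infty/g_\infty$, which is a conditional density of $Y$ with mean $\mu_\infty$. We use the elementary inequality
$$\|e\|_\infty^2\le2\int_0^1(e^2+e'^2)\,du,\qquad e\in C^1[0,1].\tag{5}$$

We call a regular function $\delta$ *admissible* if $\iint\delta\,d\nu\,dF_0=0$ for all $w$, $\iint\delta\,d\nu\,dQ_0=0$ for all $u$, and $p_0+\delta$ is the density of a law $P$ for which $\theta_P^\dagger$ is non-decreasing.

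### Supporting lemmas

The first lemma contains the main construction.

**Lemma 1.** *Let $P_0\in\mathscr M_{L_0,\infty}$. There is a $c_0>0$, and for every $R\ge1$ there are $L_R$ and $C_R$, with the following property. Let $0<\eta\le c_0$, and let $P$ have density $p=p_0+\delta$, where $\delta$ is admissible and*
$$\|\delta\|_\infty\le c_0\eta,\qquad\|\partial_u\delta\|_\infty\le R\eta.$$
*For any partition as in Section 1.2 with $k\ge n$ and $\eta k\ge2C_R$, there is a finitely supported prior $\Pi$ on $\{P'\in\mathscr M_{L_R,\infty}:\theta_{P'}=\theta_P^\dagger\}$ such that*
$$\mathrm{TV}\Big(\int(P')^n\,\Pi(dP'),\ P^n\Big)\le\frac{Cn\eta}{\sqrt k}+C\sqrt{\frac nk}+\frac{C_R}{\eta k}.\tag{6}$$
*If $P_0\in\mathscr M_{L_0,k}$, then $\Pi$ is supported on $\mathscr M_{L_R,k}$.*

*Proof.* **Decomposition.** Put $\delta_1:=r\int\delta\,d\nu$ and $\delta_2:=\delta-\delta_1$, and define
$$q^{(0)}:=\frac{p_0-2\eta p_\infty}{1-2\eta},\qquad q^{(1)}:=p_\infty+\frac{\delta_1}\eta,\qquad q^{(2)}:=p_\infty+\frac{\delta_2}\eta.$$
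Then $p=(1-2\eta)q^{(0)}+\eta q^{(1)}+\eta q^{(2)}$. For $c_0$ small, the three functions take values in $[1/(2L_0),2L_0]$. They integrate to one over $(y,u)$ for each $w$, and their $u$-derivatives are bounded by $CR$.

At a point $(u,w)$, the equalities $\mu_q=\mu_\infty$ and $g_q=g_\infty$ read
$$\int(y-\mu_\infty)q\,d\nu=0\qquad\text{and}\qquad\int q\,d\nu=g_\infty.$$
Both are affine in $q$, and $p_\infty$ satisfies both. Hence $q^{(0)}$ satisfies whichever of them $p_0$ satisfies. Moreover, $q^{(1)}$ satisfies the first everywhere and $q^{(2)}$ satisfies the second everywhere.

**Randomization.** Draw independent labels $z_1,\dots,z_k$ equal to $0,1,2$ with probabilities $1-2\eta,\eta,\eta$. Let $q_z:=q^{(z_j)}$ for $w\in\mathscr B_j$, so that $Eq_z=p$. With $\beta_j:=\eta+I(z_j\ne0)$, we have $E\beta_j^2\le C\eta$ and, on stratum $j$,
$$|q_z-p|\le C\beta_j,\qquad|\partial_u(q_z-p)|\le CR\beta_j.\tag{7}$$

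Let $z'$ be an independent copy of $z$, and let $X_j$ be the integral of $(q_z-p)(q_{z'}-p)/p$ over $\{w\in\mathscr B_j\}$. The $X_j$ are independent and centered. By (7), $|nX_j|\le Cn\omega_j\le C$ and $EX_j^2\le C\omega_j^2\eta^2$. Since $1+\sum_jX_j=\int q_zq_{z'}/p\ge0$ and $\sum_j\omega_j^2\le2/k$,
$$1+\chi^2\big(Eq_z^{\otimes n},p^{\otimes n}\big)=E\Big(1+\sum_jX_j\Big)^n\le\prod_jEe^{nX_j}\le\exp(Cn^2\eta^2/k).$$
Total variation is at most $\min\{1,(\chi^2)^{1/2}\}$, so these two laws are within $Cn\eta/\sqrt k$ of each other.

**Exact correction.** The density $q_z$ has only approximately the required exposure marginal and curve. With $\zeta:=(y-\mu_\infty)/g_\infty$, define
$$e_1(u):=\iint(p-q_z)\,d\nu\,dQ_0,\qquad e_2(u):=\iint\zeta(p-q_z)\,d\nu\,dQ_0.$$
Each is a sum of independent centered contributions from the strata. By (7),
$$E\int e_i^2\,du\le C\eta/k,\qquad E\int e_i'^2\,du\le CR^2\eta/k.\tag{8}$$

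Let $V_i$ be the union of the strata with label $i$. For a small constant $c_1>0$, let $\mathscr Z$ be the event that $\eta/2\le Q_0(V_i)\le2\eta$ and $\|e_i\|_\infty\le c_1\eta$ for $i=1,2$. The variable $Q_0(V_i)$ has mean $\eta$ and variance at most $2\eta/k$. Chebyshev's inequality, (5) and (8) therefore give $\Pr(\mathscr Z^c)\le C_R/(\eta k)\le1/2$.

Let $\ell(y)$ be the affine function with $\int\ell\,d\nu=0$ and $\int y\ell\,d\nu=1$. On $\mathscr Z$, put
$$p_z:=q_z+\frac{I_{V_1}(w)}{Q_0(V_1)}\,r\,e_1(u)+\frac{I_{V_2}(w)}{Q_0(V_2)}\,\ell(y)\,g_\infty\,e_2(u).$$
Because $\int e_1\,dF_0=0$, this function still integrates to one for each $w$. The first correction preserves $\mu=\mu_\infty$ on $V_1$, and the second preserves $g=g_\infty$ on $V_2$. Since $\int\zeta r\,d\nu=0$ and $\int\zeta\ell g_\infty\,d\nu=1$, for every $u$ we have
$$\iint p_z\,d\nu\,dQ_0=1,\qquad\iint\zeta p_z\,d\nu\,dQ_0=\iint\zeta p\,d\nu\,dQ_0.$$

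For $c_1$ small, $p_z$ takes values in $[1/(3L_0),3L_0]$. On $\mathscr Z$, (7) also gives $\|e_i'\|_\infty\le CR\sum_j\omega_j\beta_j\le CR\eta$, so $|\partial_up_z|\le CR$. The law $P_z$ with density $p_z$ thus satisfies $\theta_{P_z}=\theta_{P_z}^\dagger=\theta_P^\dagger$ and belongs to the stated model.

Let $\Pi$ be the distribution of $P_z$ given $\mathscr Z$. On this event, $\chi^2(p_z,q_z)\le C\eta^{-1}\int(e_1^2+e_2^2)\,du$. By Pinsker's inequality and (8),
$$E\big[\mathrm{TV}(p_z^{\otimes n},q_z^{\otimes n})\mid\mathscr Z\big]\le C\sqrt{n/k}.$$
Conditioning on $\mathscr Z$ changes the mixture of the $q_z^{\otimes n}$ by at most $\Pr(\mathscr Z^c)$. Adding the three bounds gives (6). ∎

The second lemma provides the perturbations to be imitated.

**Lemma 2.** *Assume (C1). Let $b\not\equiv0$ be continuously differentiable with compact support and $\inf b'>-\theta_0'(a)$. Let $0<\Delta_n\le h_n\to0$ with $n\Delta_n^2h_n=1$, and set $b_n(u):=\Delta_nb((u-a)/h_n)$.*

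*(i) For large $n$, there are laws $P_n$ with densities $p_0+\delta_n$ such that $\delta_n$ is admissible, $\theta_{P_n}^\dagger=\theta_0+b_n$, and*
$$\|\delta_n\|_\infty=O(\Delta_n),\qquad\|\partial_u\delta_n\|_\infty\le C(1+\|b'\|_\infty)\Delta_n/h_n.$$
*Moreover, $P_n(E_n)\to1$. With $v^2:=f_0(a)\int b^2/\kappa_0(a)$, for any events $\Omega_n$ and any $\beta\in(0,1)$,*
$$\liminf_nP_n(\Omega_n)\ge\beta\quad\Longrightarrow\quad\liminf_nP_0(\Omega_n)\ge\Phi\big(\Phi^{-1}(\beta)-v\big).\tag{9}$$

*(ii) If (C3) holds and $\kappa_*(a)>0$, the same is true with $\kappa_*$ in place of $\kappa_0$. In this case $P_n\in\mathscr M_{L,k_n}$ for large $n$, where $L$ depends on $b$ only through $\|b'\|_\infty$.*

*Proof.* The function $\kappa_0$ is continuously differentiable and bounded away from zero. For (i), put
$$s_n:=\frac{b_n(u)[\xi-\theta_0(u)]}{\kappa_0(u)},\qquad c_n(w):=\iint s_np_0\,d\nu\,dF_0,\qquad\delta_n:=s_np_0-c_n(w)r.$$
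We have $E_0(s_n\mid A)=0$, $\int c_n\,dQ_0=0$ and $\|c_n\|_\infty=O(\Delta_nh_n)$. The two marginal conditions and the two norm bounds follow, as does $\iint\xi\delta_n\,d\nu\,dQ_0=b_n$. For large $n$, the curve $\theta_0+b_n$ is non-decreasing, because $\theta_0'$ is continuous and $\Delta_n/h_n\le1$.

Under $P_0$, the variable $\delta_n/p_0$ is centered and uniformly $o(1)$. Also,
$$nE_0s_n^2=n\int\frac{b_n^2}{\kappa_0}\,dF_0\to v^2,\qquad n\|c_n\|_\infty^2\to0.$$
A Taylor expansion and Lindeberg's theorem show that the log likelihood ratio of $P_n^n$ to $P_0^n$ converges under $P_0$ to the normal law with mean $-v^2/2$ and variance $v^2$. Contiguity gives $P_n(E_n)\to1$, and the Neyman–Pearson lemma gives (9).

For (ii), take instead
$$s_n:=\frac{b_n(u)I_{\mathscr G}(w)(y-\mu_0)}{g_0\,\kappa_*(u)},\qquad\delta_n:=s_np_0.$$
This leaves $g_0$ unchanged and adds $b_nI_{\mathscr G}\sigma_0^2/(g_0\kappa_*)$ to $\mu_0$, so it adds $b_n$ to $\theta_0$. The propensity remains correct on $\mathscr G$, and nothing changes outside $\mathscr G$. Hence $P_n\in\mathscr M_{L,k_n}$. Finally, $E_0(s_n^2\mid A=u)=b_n(u)^2/\kappa_*(u)$, and the rest of the argument is unchanged. ∎

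Combining these results gives one testing bound that covers both sides of the transition.

**Lemma 3.** *Let the assumptions and $\tau$ be as in Theorem 4. For every $\varepsilon\in(0,1)$ there is an $L$ such that the following holds for all $t\ne0$ and $\beta\in(\varepsilon,1)$. If events $\Omega_n$ satisfy*
$$\limsup_n\ \sup\big\{P(\Omega_n^c\cap E_n):P\in\mathscr M_{L,k_n},\ \theta_P(a)=\theta_0(a)+tn^{-1/3}\big\}\le1-\beta,$$
*then*
$$\liminf_nP_0(\Omega_n)\ge\Phi\Big(\Phi^{-1}(\beta-\varepsilon)-\sqrt{(1+\varepsilon)|t|^3/(3\tau)}\Big).$$

*Proof.* Write $c:=\theta_0'(a)$. Choose $b$ as in Lemma 2 with $b(0)=1$ and $\int b^2\le(1+\varepsilon)/(3c)$. Such a function is obtained by smoothing and normalizing a triangle that rises steeply to one at zero and then descends with slope slightly greater than $-c$.

Apply Lemma 2 to $b_t(x):=tb(x/t)$ with $\Delta_n=h_n=n^{-1/3}$. We have $b_t(0)=t$ and $\int b_t^2=|t|^3\int b^2$, so $v^2\le(1+\varepsilon)|t|^3/(3\tau)$. The range of $b_t'$ does not depend on $t$.

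Under (C3), the law $P_n$ of Lemma 2(ii) is itself in the model, and the claim follows from (9).

Under (C2), take $P_n$ from Lemma 2(i) and apply Lemma 1. If $k_n=\infty$, use any partition into $n^2$ strata of equal probability. Fix $\eta$ so small that the first term of (6) is eventually at most $\varepsilon$, and take $R=C(1+\|b'\|_\infty)/\eta$. Then $L=L_R$ does not depend on $t$, and the other two terms of (6) tend to zero. Hence $\limsup_nP_n(\Omega_n^c\cap E_n)\le1-\beta+\varepsilon$. Since $P_n(E_n)\to1$, (9) gives the claim. ∎

For the upper bounds we need a uniform version of a standard bound for isotonic regression. By the *block at $x$* we mean the set of observations whose fitted value equals the fitted value at $x$.

**Lemma 4.** *Let $\hat m$ be the isotonic regression of $Z$ on $A\sim F_0$, where $|Z|\le K$ and $m(u)=E(Z\mid A=u)$. Let $\vartheta$ be non-decreasing and $K$-Lipschitz. The following hold uniformly for given $K$.*

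*(i) If $m=\vartheta$ and $x_n\to a$, then $\hat m(x_n)-\vartheta(x_n)=O_P(n^{-1/3})$.*

*(ii) Let $J_n=[a-H_n,a+H_n]\subseteq[0,1]$ with $n^{1/3}H_n\to\infty$. On the event that the block at $a$ lies in $J_n$,*
$$|\hat m(a)-\vartheta(a)|\le\sup_{J_n}|m-\vartheta|+O_P(n^{-1/3}).$$

*Proof.* Order the sample by exposure, and let $x$ be $x_n$ or $a$. Let $i$ be the last index with $A_{(i)}\le x$, let $s$ be the first index of its block, and put $l:=\lceil n^{2/3}\rceil$. Then $A_{(i+l)}-x=O_P(n^{-1/3})$.

The greatest convex minorant touches the cumulative sum diagram at $s-1$. Hence $\hat m(x)$ is at most the average of $Z_{(s)},\dots,Z_{(i+l)}$. This average is at most $\vartheta(A_{(i+l)})$, plus the largest value of $|m-\vartheta|$ at these observations, plus the average of their errors $Z-m(A)$.

Given the exposures, the errors are independent and centered. By the Hájek–Rényi inequality, the largest absolute average of $l$ or more consecutive errors ending at $i+l$ exceeds $y$ with probability at most $CK^2/(ly^2)$. This proves the upper bounds in (i) and (ii). The lower bounds are symmetric. ∎

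The last lemma concerns the pairs within strata. Define
$$\psi:=\frac{g_\infty}{g_0}-1+(y-\mu_0)(\mu_\infty-\mu_0),\qquad\rho(w):=\int\big[(g_\infty-g_0)^2+(\mu_\infty-\mu_0)^2\big]\,dF_0.$$
From $N\ge2$ observations, compute
$$U:=\frac1{N(N-1)}\sum_{i\ne i'}\sum_{j=1}^k\frac{I(W_i,W_{i'}\in\mathscr B_j)}{\omega_j}\,\psi(O_i)\psi(O_{i'}).$$
Put $\gamma_P:=E_PU$, $D:=\xi-\xi^*$ and $d_P(u):=E_P(D\mid A=u)$. Also put $\Lambda(x):=Q_0(0<\rho<x^{1/4})+x^{1/4}$, which tends to zero as $x\downarrow0$.

**Lemma 5.** *Assume (C1), that $k$ is finite, and that $\mathscr G$ is a union of strata. Then $\gamma_{P_0}=0$ and $d_{P_0}=0$. For $P\in\mathscr M_{L,k}$,*
$$\mathrm{Var}_P(U)\le C(\gamma_P/N+k/N^2),\tag{10}$$
*and $d_P$ is $C_L\Lambda(x)$-Lipschitz for every $x>0$ with $x\ge\gamma_P$. If $\inf_w\rho(w)>0$, then $d_P$ is $C_L\gamma_P$-Lipschitz.*

*Proof.* With $\bar\psi_j:=E_P(\psi\mid W\in\mathscr B_j)$, we have $\gamma_P=\sum_j\omega_j\bar\psi_j^2$. This is zero at $P_0$, because $E_0(\psi\mid W)=0$.

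The kernel of $U$ has second moment at most $Ck$. Its conditional mean given one observation in stratum $j$ is $\psi\bar\psi_j$, which has second moment at most $C\gamma_P$. Hoeffding's variance formula gives (10).

The assumptions imply that $\mu_0=\mu_\infty$ outside $\mathscr G$. Call a stratum *switched* if it lies outside $\mathscr G$ and $g_P=g_\infty$ on it, or if it lies inside $\mathscr G$ and $\mu_P=\mu_\infty$ on it. In these two cases, $E_P(\psi\mid W=w)$ equals, respectively,
$$\int\frac{(g_\infty-g_0)^2}{g_0}\,dF_0\qquad\text{and}\qquad\int(\mu_\infty-\mu_0)^2g_P\,dF_0.$$
Each is at least $\rho(w)/C_L$. If $S$ is the union of the switched strata, the Cauchy–Schwarz inequality gives
$$\int_S\rho\,dQ_0\le C_L\sqrt{Q_0(S)\gamma_P}.$$
Hence $Q_0(S\cap\{\rho>0\})\le C_L\Lambda(x)$ by Markov's inequality. If $\inf\rho>0$, the display gives $Q_0(S)\le C_L\gamma_P$.

Finally,
$$d_P(u)=\int(\mu_P-\mu_0)\Big(1-I_{\mathscr G}\frac{g_P}{g_0}\Big)(u,w)\,Q_0(dw),$$
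so $d_{P_0}=0$. On a stratum that is not switched, one of the two factors vanishes. If $w\in S$ and $\rho(w)=0$, then $w\in\mathscr G$ and $\mu_P=\mu_\infty=\mu_0$ at $w$. The integral is therefore over $S\cap\{\rho>0\}$, and its integrand is $C_L$-Lipschitz in $u$. ∎

### Proof of Theorem 1

Apply Lemma 1 with $\eta=c_0$, $\varepsilon_0=c_0^2$ and $R=(L+L_0)/c_0$. Since $Q_0$ is atomless, it admits a partition into $k$ strata of equal probability for every $k$. For fixed $n$, the right side of (6) tends to zero as $k\to\infty$. The probability of $\Omega$ under each mixture is at most the stated supremum. ∎

### Proof of Theorem 2

**Lower bound.** Fix $\varepsilon\in(0,1/2)$, take $L$ from Lemma 3, and set $\beta=1/2+\varepsilon$. By robustness, there is an $M>0$ such that
$$\limsup_n\sup_{P\in\mathscr M_{L,k_n}}P\big(n^{1/3}|T_n-\theta_P(a)|>M,\ E_n\big)\le1-\beta.$$
For $x>0$, Lemma 3 applies to $\Omega_n=\{n^{1/3}[T_n-\theta_0(a)]\ge x\}$ with $t=x+M$. It gives
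$$\liminf_nP_0(\Omega_n)\ge\Phi\Big(-\sqrt{(1+\varepsilon)(x+M)^3/(3\tau)}\Big).$$
The constant $M$ does not depend on $x$, and $\log\Phi(-v)\sim-v^2/2$. Letting $x\to\infty$ and then $\varepsilon\to0$ gives (3). For the other sign, take $t=-x-M$.

By (F2), a limit $(4\tau')^{1/3}\mathbb W$ makes the left side of (3) equal to $-1/(6\tau')$, read as $-\infty$ if $\tau'=0$. Hence $\tau'\ge\tau$.

**Attainment.** Let $\tilde\theta_n$ be the isotonic regression of $\xi$ on $A$. Then $\tilde\theta_n(a)$ is robust by Lemma 4(i), and it has limit $[4\tau_0(a)]^{1/3}\mathbb W$ under $P_0$ by (F1).

Isotonic regression is a contraction in the supremum norm. On $E_n$, for large $n$, it follows that
$$|\theta_n(a)-\tilde\theta_n(a)|\le C\big(\|\mu_n-\mu_\infty\|_\infty+\|g_n-g_\infty\|_\infty\big)+\sup_u\Big|\int\mu_\infty(u,w)\,(Q_n-Q_0)(dw)\Big|.$$
By (5), the last term is $O_P(n^{-1/2})$ uniformly over the model. Thus $\theta_n(a)$ is robust, and by (C1) it has the same limit as $\tilde\theta_n(a)$ under $P_0$. Equality in (3) follows from (F2). ∎

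### Proof of Theorem 3

The lower bound is proved exactly as in Theorem 2, since Lemma 3 also covers (C3).

**Construction.** Choose $N=o(n)$ with $k/N^2\to0$. Compute $U$ from $N$ observations and all other statistics from the remaining ones. Since their number is $n(1-o(1))$, we continue to denote it by $n$.

Put $\varepsilon_n:=(k/N^2)^{1/4}$. By (10) and Chebyshev's inequality,
$$P_0(U\le\varepsilon_n)\to1,\qquad\sup_{P\in\mathscr M_{L,k}:\ \gamma_P>2\varepsilon_n}P(U\le\varepsilon_n)\to0.\tag{11}$$
Choose $H_n\to0$ such that $n^{1/3}H_n\to\infty$ and $n^{1/3}H_n\Lambda(2\varepsilon_n)\to0$. This choice does not depend on $L$. With $J_n=[a-H_n,a+H_n]$, define
$$\bar D:=\frac1{nF_0(J_n)}\sum_iI_{J_n}(A_i)D(O_i).\tag{12}$$
Its mean is an average of $d_P$ over $J_n$, and its variance is at most $C/(nH_n)=o(n^{-2/3})$. By Lemma 5, uniformly over $P\in\mathscr M_{L,k}$ with $\gamma_P\le2\varepsilon_n$,
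$$\sup_{u\in J_n}|d_P(u)-\bar D|=o_P(n^{-1/3}).\tag{13}$$

Let $\theta_n^*$ be the isotonic regression of $\xi^*$ on $A$. Set $T_n:=\theta_n^*(a)$ if $U\le\varepsilon_n$, $|\bar D|\le n^{-1/3}$, and the block of $\theta_n^*$ at $a$ lies in $J_n$. Otherwise, set $T_n:=\tilde\theta_n(a)$.

**Robustness.** Since $\tilde\theta_n(a)$ is robust, we need only consider the event on which $\theta_n^*(a)$ is selected. By (11), we may assume that $\gamma_P\le2\varepsilon_n$. On that event, (13) gives $\sup_{J_n}|d_P|\le n^{-1/3}+o_P(n^{-1/3})$. Lemma 4(ii), with $\vartheta=\theta_P$ and $m=\theta_P-d_P$, then gives $T_n-\theta_P(a)=O_P(n^{-1/3})$ uniformly.

**Limit distribution.** Under $P_0$, the first two selection conditions hold with probability tending to one, by (11), (13) and $d_{P_0}=0$.

For the third, note that $E_0(\xi^*\mid A=u)=\theta_0(u)$, $\theta_0'(a)>0$ and $n^{1/3}H_n\to\infty$. Lemma 4(i) therefore shows that
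$$\theta_n^*(a-H_n/2)<\theta_n^*(a)<\theta_n^*(a+H_n/2)$$
with probability tending to one. On this event the block at $a$ lies in $J_n$.

Since $\mathrm{Var}_0(\xi^*\mid A=u)=\kappa_*(u)$, (F1) gives the claimed limit when $\kappa_*(a)>0$. If $\kappa_*(a)=0$, then $\mathscr G$ is empty and $\xi^*=\theta_0(A)$, so $\theta_n^*(a)-\theta_0(a)=O_{P_0}(n^{-1})$. ∎

### Proof of Theorem 4

Apply Lemma 3 with $\Omega_n=\{\theta_0(a)+tn^{-1/3}\in C_n\}$ and $\beta=1-\alpha$, and let $\varepsilon\to0$. This proves (4).

For attainment we take $t>0$; the case $t<0$ is symmetric. Put $h:=tn^{-1/3}/\theta_0'(a)$ and $K_n(u):=[1-(u-a)/h]_+I(u\ge a)$. For a response $Z$ with regression function $m$, define
$$\bar Z:=\frac{\sum_iK_n(A_i)Z_i}{\sum_iK_n(A_i)},\qquad\hat s^2:=\frac{\sum_iK_n(A_i)^2(Z_i-\bar Z)^2}{[\sum_iK_n(A_i)]^2},\qquad\bar m:=\frac{\int K_nm\,dF_0}{\int K_n\,dF_0}.$$
Consider any sequence of laws under which $Z$ is uniformly bounded and its conditional variance is bounded away from zero. The variables $K_n(A_i)(Z_i-\bar m)$ are bounded and centered, with total variance of order $nh\to\infty$. Lindeberg's theorem and the law of large numbers show that $(\bar Z-\bar m)/\hat s$ is asymptotically standard normal, with $\hat s$ of exact order $n^{-1/3}$.

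Under (C2), take $Z=\xi$ and $C_n=(-\infty,\bar Z+z\hat s]$. Monotonicity gives $\bar m\ge\theta_P(a)$, so $C_n$ is honest. Under $P_0$,
$$n^{1/3}[\bar m-\theta_0(a)]\to t/3,\qquad n^{2/3}\hat s^2\to4\tau/(3t)\ \text{ in probability}.$$
The probability of covering $\theta_0(a)+tn^{-1/3}$ therefore tends to
$$\Phi\bigg(z-\frac{2t/3}{\sqrt{4\tau/(3t)}}\bigg)=\Phi\Big(z-\sqrt{t^3/(3\tau)}\Big).$$

Under (C3), split the sample as in the proof of Theorem 3. If $U>\varepsilon_n$, use the preceding interval. Otherwise, take $Z=\xi^*$ and use $(-\infty,\bar Z+\bar D+z\hat s]$. The conditional variance of $\xi^*$ is bounded away from zero because $Q_0(\mathscr G)>0$.

If $\gamma_P\le2\varepsilon_n$, then (13) gives $\bar m+\bar D\ge\theta_P(a)-o_P(n^{-1/3})$. Both candidate intervals then have asymptotic coverage at least $1-\alpha$, and both are independent of $U$. If $\gamma_P>2\varepsilon_n$, the first is selected with probability tending to one, by (11). Hence the procedure is honest.

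Under $P_0$, the second interval is selected with probability tending to one and $\bar D=o_{P_0}(n^{-1/3})$. The calculation above then applies with $\tau=\tau_*(a)$. ∎

### Proof of Theorem 5

**Part (a).** Here $\mathscr G$ is empty, $\inf\rho>0$ and $\mu_0=\mu_\infty$. Thus $\theta_P=\theta_\infty+d_P$, and Lemma 5 shows that $d_P$ is $C_L\gamma_P$-Lipschitz.

Put $\bar\eta:=\max(k,n)^{1/2}/n$. Compute $U$ from half of the sample, and set $\hat\eta:=\max(2U,K\bar\eta)$ for a constant $K\ge1$. The event $\gamma_P>\hat\eta$ requires both $\gamma_P>K\bar\eta$ and $U<\gamma_P/2$. By (10), its probability is at most
$$C\Big(\frac1{nK\bar\eta}+\frac k{n^2K^2\bar\eta^2}\Big)\le\frac CK.$$
Choose $K$ so that this is at most $\alpha/2$.

From the other half of the sample, compute (12) with half-width $H:=\min(a,1-a)(n\hat\eta^2)^{-1/3}$. The window lies in $[0,1]$ because $n\hat\eta^2\ge1$. Given the first half, and on $\{\gamma_P\le\hat\eta\}$, the mean squared error of $\bar D$ for $d_P(a)$ is at most
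$$C_L\big[\hat\eta^2H^2+(nH)^{-1}\big]\le C_L(\hat\eta/n)^{2/3}.$$
For $K'$ large, Chebyshev's inequality shows that $\theta_\infty(a)+\bar D\pm K'(\hat\eta/n)^{1/3}$ has coverage at least $1-\alpha$.

Under $P_0$, (10) gives $E_0\hat\eta=O(\bar\eta)$. By Jensen's inequality, the expected length is $O((\bar\eta/n)^{1/3})$, as claimed.

**Part (b).** For a small constant $\varepsilon>0$, put
$$\eta:=\varepsilon\sqrt k/n,\qquad\Delta_n:=(\eta/n)^{1/3},\qquad h_n:=\Delta_n/\eta=(\varepsilon^2k/n)^{-1/3}.$$
Then $\Delta_n\le h_n\to0$ and $n\Delta_n^2h_n=1$.

For $t\in(0,1)$, apply Lemma 2(i) to $b_t$, with $b$ fixed as in the proof of Lemma 3. The resulting perturbations satisfy $\|\delta_n\|_\infty=o(\eta)$ and $\|\partial_u\delta_n\|_\infty\le R\eta$, where $R=C(1+\|b'\|_\infty)$.

Since $k/n\to\infty$ and $\eta k\to\infty$, Lemma 1 applies, and the right side of (6) is $C\varepsilon+o(1)$. Choose $\varepsilon\le c_0$ with $C\varepsilon\le(1-\alpha)/2$, and let $L\ge L_R$. Coverage over $\mathscr M_{L,k}$ then implies
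$$\liminf_nP_n\big(\theta_0(a)+t\Delta_n\in C_n\big)\ge(1-\alpha)/2.$$
By (9), the same event has probability with positive lower limit under $P_0$. Integrating over $t\in(0,1)$ and applying Fatou's lemma gives $\liminf_nE_0|C_n|/\Delta_n>0$. Since $\Delta_n=\varepsilon^{1/3}k^{1/6}n^{-2/3}$, the result follows. ∎
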